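# Cross-Validation and SURE for General Convex Penalties: Asymptotic Risk over Full Paths and K Folds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adusumilli, Kasy and Wilson (2026) showed that the prediction loss of an estimator tuned by leave-one-out cross-validation (CV) converges in law to the loss of a normal means estimator tuned by Stein's unbiased risk estimate (SURE). They treat Ridge, and Lasso on a finite grid. We extend this equivalence in two directions. For leave-one-out CV, and for $K$-fold CV with any $K\to\infty$, it holds over the entire regularization path of every semialgebraic convex penalty. If also $n/K\to\infty$, it holds for every family of convex penalties, with any number of tuning parameters.

In general, the CV fit approaches the set of SURE-optimal fits. Along the path of any convex penalty, this set is almost surely a single point at all but countably many noise levels. For the full path of a homogeneous penalty there are no exceptional levels. Leave-one-out CV does need a restriction on the penalty: we construct a strongly convex penalty with Lipschitz gradient for which the equivalence fails.

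## 1 Introduction

**Background.** Penalized empirical risk minimization (ERM) is usually combined with a penalty chosen by CV. When signal and noise are of the same order, this choice remains random in large samples and affects risk at first order. Adusumilli, Kasy and Wilson (2026), henceforth AKW, identified the limit. In fixed dimension, with a true parameter $\theta_0/\sqrt n$, their Theorem 1 states that
$$\bar L_n(\hat\theta_n^*,\theta_0)\to_d\tfrac12\|\hat\theta^*-\theta_0\|^2. \tag{1}$$
On the left is the scaled excess prediction loss of the leave-one-out tuned estimator. On the right, $\hat\theta^*$ is the SURE-tuned estimator based on one draw from $N(\theta_0,\Sigma)$. AKW cover Ridge, and Lasso with a fixed finite set of penalty levels. They leave other penalties and $K$-fold CV open.

**Main result.** We address both questions.

1. For every $K\to\infty$, including $K=n$, (1) holds over the full path $\lambda\in[0,\infty]$ of Lasso, generalized Lasso, group Lasso, the nuclear norm, and every other homogeneous semialgebraic convex penalty. Without homogeneity it holds at all but countably many noise levels.
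2. If also $n/K\to\infty$, the penalty need only be convex. For an arbitrary family of convex penalties, the CV fit approaches the set of SURE-optimal fits. This uses a rate condition on the Hessian that standard regression models satisfy.
3. Under that rate condition, the set-valued conclusion also holds for leave-one-out CV if the scores are elliptical. It holds for any score distribution in polyhedral families, such as Lasso with every coordinate weight tuned.
4. For leave-one-out CV with a general convex penalty, (1) is false, already in a two-dimensional location model.

**Key steps.** The proof of AKW rests on uniform convergence of CV to SURE. This fails on the Lasso path, where CV is continuous in $\lambda$ and SURE jumps. We use a one-sided argument in three steps.

First, uniformly over all convex penalties, CV is asymptotically SURE with its derivative replaced by an average of finite differences. Second, at almost every data point, these finite differences cannot bring the criterion below the lower envelope of SURE, however the penalty is chosen. Third, the minimum of SURE is concave in the noise variance, which rules out ties along a path.

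We keep the fixed dimension and the local parametrization of AKW. For families with several tuning parameters we do not rule out ties, so (1) is conditional on their absence.

**Literature.** The connection between leave-one-out CV and covariance penalties goes back to Stone (1977). Our framework and the influence function approximation of the held-out fits come from AKW. Our argument against ties develops their use of monotonicity along rays; Cox (2020) gives a different general approach to uniqueness. Proximal approximations to held-out fits appear in Wilson, Kasy and Mackey (2020).

Oliveira, Lei and Tibshirani (2021) and Liu, Panigrahi and Soloff (2024) show that risk estimates based on Gaussian perturbations recover SURE as the perturbation vanishes, for a fixed estimator. The same mechanism operates here when folds are large. What we add is control of the minimum over an arbitrary family. Vaiter et al. (2017) used o-minimal geometry to derive degrees of freedom for a fixed penalty. The projection form of Lasso Jacobians is due to Zou, Hastie and Tibshirani (2007) and Tibshirani and Taylor (2012).

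Other limit theory concerns different regimes. Hirano and Wright (2017) derive local asymptotic risk for choosing among finitely many forecasting models. Choudhury and Das (2025) study the distribution and the bootstrap of the $K$-fold cross-validated Lasso. Xu, Zheng and Yang (2026) obtain limit laws for CV comparisons with fixed $K$. Dæhlen, Hjort and Hobæk Haff (2026) treat smooth problems, chiefly where the tuning parameter has a deterministic limit. Bellec (2026) approximates leave-one-out CV in high dimensions for general strongly convex penalties with fixed tuning parameters.

**Roadmap.** Section 2 gives definitions and assumptions. Section 3 states the results and the lemmas behind them. Section 4 presents counterexamples, and Section 5 concludes. Proofs are in the appendices.

## 2 Setup

For each $n$ we observe i.i.d. random vectors $Z_n^1,\dots,Z_n^n$. The loss $l(\beta,z)$ is differentiable in $\beta\in\mathbb R^d$. We use the local parameter $\theta=\sqrt n\beta$, whose true value $\theta_0$ is fixed. We write $\mathbb B_C$ for the closed ball of radius $C$ about $0$, and $\mathrm{Lip}_C$ for the Lipschitz constant on it.

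### 2.1 Definitions

**Definition 1 (Loss).** Let $I_1,\dots,I_K$ be a partition of $\{1,\dots,n\}$, and put
$$l_n^i(\theta)=l(\theta/\sqrt n,Z_n^i),\qquad L_n=\sum_i l_n^i,\qquad F_k=\sum_{i\in I_k}l_n^i,\qquad L_n^{-k}=L_n-F_k.$$
The expected excess loss is $\bar L_n(\theta,\theta_0)=E[L_n(\theta)-L_n(\theta_0)]$.

**Definition 2 (Penalties).** A *penalty* is a lower semicontinuous convex function $\pi:\mathbb R^d\to[0,\infty]$ with $\pi(0)=0$. For a family $(\pi_\lambda)_{\lambda\in\Lambda}$ with any nonempty index set, let
$$p_\lambda(\theta)=\arg\min_x\ \tfrac12\|x-\theta\|^2+\pi_\lambda(x).$$
The family is a *path* if $\Lambda\subset[0,\infty]$ and $\pi_\lambda=\lambda\pi$. At the endpoints, $p_0$ is the projection onto the closure of $\{\pi<\infty\}$, and $p_\infty$ is the projection onto $\{\pi=0\}$. Accordingly, $\pi_0$ and $\pi_\infty$ are zero on these sets and infinite elsewhere.

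In the notation of AKW, $p_\lambda(\theta)=\theta+g^\lambda(\theta)$.

**Definition 3 (Tuning by CV).** Let $\hat\theta_n^\lambda$ minimize $L_n+\pi_\lambda$, and let $\hat\theta_n^{\lambda,-k}$ minimize $L_n^{-k}+\pi_\lambda$. Put
$$CV_n(\lambda)=\sum_{k=1}^KF_k(\hat\theta_n^{\lambda,-k}).$$
The tuned estimator $\hat\theta_n^*=\hat\theta_n^{\lambda_n^*}$ is any measurable choice with $CV_n(\lambda_n^*)\le\inf_\Lambda CV_n+o_p(1)$.

SURE involves a derivative that exists only almost everywhere, and its infimum need not be attained. We therefore fix a countable $\Lambda_0\subset\Lambda$ whose maps $p_\lambda$ are dense in the family under locally uniform convergence. Such a set exists by separability. At almost every $\theta$, all these maps are differentiable.

**Definition 4 (Tuning by SURE).** Put
$$S(\lambda,\theta)=\tfrac12\|\theta-p_\lambda(\theta)\|^2+\operatorname{tr}(\Sigma\nabla p_\lambda(\theta)),\qquad V(\theta)=\inf_{\lambda\in\Lambda_0}S(\lambda,\theta).$$
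The set $T(\theta)$ of *SURE-optimal fits* consists of all limits of $p_{\lambda_j}(\theta)$ along sequences in $\Lambda_0$ with $S(\lambda_j,\theta)\to V(\theta)$. There are *no ties* if $T(\theta)$ is a single point for almost every $\theta$. In that case $\hat\theta^*$ denotes the element of $T(\hat\theta)$, where $\hat\theta\sim N(\theta_0,\Sigma)$.

The function $S$ is the SURE of AKW plus the constant $\frac12\operatorname{tr}\Sigma$. The set $T(\theta)$ is nonempty and compact. By Lemma 5 below, changing $\Lambda_0$ changes $T$ only on a null set. For Ridge, and for finite $\Lambda$, it is the set of fits at the minimizers of SURE. At a jump of SURE, such as a knot of the Lasso path, the definition uses the lower one-sided value.

### 2.2 Assumptions

**Assumption 1 (Scores).** The vectors $X_n^i=-\nabla_\beta l(\theta_0/\sqrt n,Z_n^i)$ have mean zero. Their variance converges to a positive definite $\Sigma$, and $\|X_n^1\|^2$ is uniformly integrable over $n$.

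**Assumption 2 (Loss).** For every $C<\infty$:

1. With probability tending to one, $L_n$ and all $L_n^{-k}$ are convex.
2. $\omega_n(C):=\mathrm{Lip}_C(\nabla L_n-\mathrm{id})=o_p(1)$, and $n\sum_i\mathrm{Lip}_C(\nabla l_n^i)^2=O_p(1)$.
3. $\bar L_n(\theta,\theta_0)\to\frac12\|\theta-\theta_0\|^2$ uniformly on $\mathbb B_C$.

As in AKW, coordinates are chosen to make the limiting Hessian the identity. Every class of penalties below is invariant under linear changes of coordinates.

**Assumption 3 (Folds).** The folds are nonrandom, their sizes differ by at most one, and $K=K_n\to\infty$ with $K\le n$.

We call $\pi$ *definable* if its epigraph is definable in an o-minimal expansion of the real field. This includes all semialgebraic penalties, such as Ridge, Lasso, generalized and group Lasso, SLOPE, the elastic net and the nuclear norm. It also includes $\sum_j|\theta_j|^q$ for real $q\ge1$ (Wilkie, 1996). We call $\pi$ *$N$-polyhedral* if its epigraph is an intersection of at most $N$ half-spaces. A law is *spherical* if it is invariant under orthogonal maps.

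**Assumption 4 (Penalties and folds).** Either

- **(a)** the family is a path with $\pi$ definable and $\Lambda\subset[0,\infty]$ arbitrary;

or $\omega_n(C)=O_p(K^{-1/2})$ for every $C$, and one of the following holds:

- **(b)** $n/K\to\infty$;
- **(c)** every subsequential limit law of $\Sigma^{-1/2}X_n^1$ is spherical, or $d=1$;
- **(d)** $\Lambda$ is finite;
- **(e)** $\pi_\lambda(\theta)=\phi_\lambda(\theta)+\frac12\alpha_\lambda\theta^\top\Gamma\theta$, where each $\phi_\lambda$ is an $N$-polyhedral penalty, $\alpha_\lambda\ge0$, and $N$ and $\Gamma\succ0$ do not depend on $\lambda$.

Cases (b) and (c) allow any family of penalties. Case (e) covers weighted Lasso, SLOPE, fused Lasso and the elastic net, with all of their weights tuned.

## 3 Main results and intermediate lemmas

**Theorem 1 (From CV to SURE).** *Under Assumptions 1–4, the samples and a vector $\hat\theta\sim N(\theta_0,\Sigma)$ can be defined on one probability space so that*
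$$\operatorname{dist}\big(\hat\theta_n^*,T(\hat\theta)\big)\to_p0.$$
*If there are no ties, then $\hat\theta_n^*\to_d\hat\theta^*$ and $\bar L_n(\hat\theta_n^*,\theta_0)\to_d\frac12\|\hat\theta^*-\theta_0\|^2$.*

**Theorem 2 (Absence of ties).** *Consider a path, with any penalty $\pi$ and any $\Lambda\subset[0,\infty]$.*

1. *With $\sigma^2\Sigma$ in place of $\Sigma$, there are no ties for all but countably many $\sigma>0$.*
2. *If $\pi$ is positively homogeneous of some degree and $\Lambda\supset(0,\infty)$, there are no ties for any $\Sigma$.*
3. *If $\pi$ is polyhedral and $\Lambda$ is finite, there are no ties for any $\Sigma$.*

**Corollary 1.** *Let Assumptions 1–3 hold. Consider the path $\Lambda=[0,\infty]$ of a positively homogeneous penalty $\pi$. Suppose that $\pi$ is definable, or that case (b) or (c) of Assumption 4 applies. Then (1) holds, and for every $M>0$,*
$$E\min\{\bar L_n(\hat\theta_n^*,\theta_0),M\}\to E\min\{\tfrac12\|\hat\theta^*-\theta_0\|^2,M\},$$
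*provided $\theta_0$ minimizes expected loss, so that $\bar L_n\ge0$.*

The two settings of AKW fall under case (a) with $K=n$, together with parts 2 and 3 of Theorem 2.

### 3.1 Outline of proof

Put
$$\varepsilon=K^{-1/2},\qquad \xi_k=\sqrt{K/n}\sum_{i\in I_k}X_n^i,\qquad\tilde\theta_n=\theta_0+\varepsilon\sum_k\xi_k,$$
and let $Q_n$ be the empirical law of $\xi_1,\dots,\xi_K$. The full-sample fit is close to $p_\lambda(\tilde\theta_n)$, and removing fold $k$ shifts the argument by $-\varepsilon\xi_k$. The gap between CV and training loss is therefore governed by
$$D(\lambda,y,\varepsilon,Q)=\frac1\varepsilon\int\langle p_\lambda(y)-p_\lambda(y-\varepsilon\xi),\xi\rangle\,dQ(\xi).$$

For fixed $\lambda$ this converges to the trace term of SURE. The difficulty is that the selected $\lambda$ may place the data within distance $\varepsilon$ of a singularity of $p_\lambda$. To handle this we use the envelope
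$$W(\theta,x)=\inf_{\lambda\in\Lambda_0}\big[S(\lambda,\theta)+\|p_\lambda(\theta)-x\|\big].$$
It is locally bounded, measurable in $\theta$, and 1-Lipschitz in $x$. Directly from the definitions,
$$W(\theta,x)\ge V(\theta),\quad\text{with equality if and only if }x\in T(\theta). \tag{2}$$

Lebesgue's differentiation theorem, applied to $W$, gives a local lower bound on $\operatorname{tr}(\Sigma\nabla p_\lambda)$ with one exceptional set for all $\lambda$. If the fold scores are asymptotically elliptical, the divergence theorem turns this into a lower bound on $D$. Otherwise we need a least element, in the semidefinite order, among the nearby Jacobians. Definable paths and polyhedral families have one.

### 3.2 Intermediate lemmas

Lemmas 2–4 use Assumptions 1–3. The others are deterministic. We write $Q_n\Rightarrow_2Q$ for weak convergence together with convergence of second moments.

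**Lemma 1 (Proximal maps).**

1. *The maps $p_\lambda$ and $\mathrm{id}-p_\lambda$ vanish at $0$ and are 1-Lipschitz gradients of convex functions. In particular, $\nabla p_\lambda$ is symmetric with $0\preceq\nabla p_\lambda\preceq I$ almost everywhere.*
2. *Along a path, $p_\lambda(\theta)$ is continuous on $[0,\infty]\times\mathbb R^d$, and for $\lambda\le\lambda'$,*
$$\|p_\lambda(\theta)-p_{\lambda'}(\theta)\|^2\le\|\theta-p_{\lambda'}(\theta)\|^2-\|\theta-p_\lambda(\theta)\|^2. \tag{3}$$
3. *The proximal map of an $N$-polyhedral penalty agrees at each point with one of at most $2^N$ affine maps whose linear parts are orthogonal projections.*

**Lemma 2 (Fold scores).** *We have $\sum_k\varepsilon^2\|\xi_k\|^2=O_p(1)$ and $\max_k\varepsilon\|\xi_k\|=o_p(1)$. Every subsequence has a further subsequence along which $Q_n\Rightarrow_2Q$ in probability, for a nonrandom $Q$ with mean zero and variance $\Sigma$. In case (b), and under the first alternative of (c), $\Sigma^{-1/2}\xi$ is spherical under $Q$.*

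**Lemma 3 (Gaussian coupling).** *The samples and $\hat\theta\sim N(\theta_0,\Sigma)$ can be defined on one probability space so that $\tilde\theta_n-\hat\theta=O_p(n^{-1/2})$.*

**Lemma 4 (Expansion of CV).** *Take any family of penalties. With probability tending to one, the penalized full-sample and training losses all have unique minimizers. There are points $y_n^\lambda$ with $\hat\theta_n^\lambda=p_\lambda(y_n^\lambda)$, and a variable $c_n$ free of $\lambda$, such that*
$$\sup_\lambda\Big|CV_n(\lambda)-c_n-\tfrac12\|\tilde\theta_n-\hat\theta_n^\lambda\|^2-D(\lambda,y_n^\lambda,\varepsilon,Q_n)\Big|=o_p(1).$$
*Moreover, $\sup_\lambda\|y_n^\lambda-\tilde\theta_n\|$ is $o_p(1)$, and it is $O_p(\varepsilon)$ in cases (b)–(e).*

**Lemma 5 (Envelope).** *For each $\lambda\in\Lambda$, we have $S(\lambda,\theta)\ge W(\theta,p_\lambda(\theta))$ for almost every $\theta$. Up to null sets of $\theta$, the objects $W$, $V$ and $T$ do not depend on $\Lambda_0$.*

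From now on, for a path we take $\Lambda_0$ dense in $\Lambda$ as a subset of $[0,\infty]$, which Lemma 1.2 permits. For finite $\Lambda$ we take $\Lambda_0=\Lambda$.

**Lemma 6 (Finite differences and SURE).** *In each of cases (a)–(e), almost every $\theta$ has the following property. Let $\varepsilon_n\to0$, $y_n\to\theta$ and $Q_n\Rightarrow_2Q$ be any sequences, with $Q$ as in Lemma 2. In cases (b)–(e), assume also that $\|y_n-\theta\|=O(\varepsilon_n)$. Then:*

1. *For each $\lambda\in\Lambda_0$, $D(\lambda,y_n,\varepsilon_n,Q_n)\to\operatorname{tr}(\Sigma\nabla p_\lambda(\theta))$.*
2. *For every sequence $\lambda_n\in\Lambda$ with $p_{\lambda_n}(\theta)\to x$,*
$$\tfrac12\|\theta-x\|^2+\liminf_nD(\lambda_n,y_n,\varepsilon_n,Q_n)\ge W(\theta,x).$$

**Discussion of assumptions.** Assumptions 1 and 2 require neither fourth moments of the score nor higher derivatives of the loss. Appendix A compares them with those of AKW. The rate condition in Assumption 4 keeps $y_n^\lambda$ within $O_p(\varepsilon)$ of $\hat\theta$, as Lebesgue's theorem requires. Case (a) does not need it.

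## 4 Counterexamples

**Leave-one-out CV with a general convex penalty.** Let $d=2$, $l(\beta,z)=\frac12\|z-\beta\|^2$, and let $Z_n^i$ be uniform on $\{-1,1\}^2$. Then $\theta_0=0$, $\Sigma=I$ and $\bar L_n(\theta,0)=\frac12\|\theta\|^2$. Assumptions 1 and 2 hold with $\omega_n=0$.

**Theorem 3.** *In this model, let $K=n$ and $\Lambda=[0,\infty]$. There are a strongly convex penalty $\pi$ with Lipschitz gradient and a compact interval $\mathcal I$ such that, for the path of $\pi$,*
$$\limsup_nP\big(\bar L_n(\hat\theta_n^*,0)\in\mathcal I\big)>P\big(\tfrac12\|x\|^2\in\mathcal I\text{ for some }x\in T(\hat\theta)\big).$$

By the portmanteau theorem, (1) fails however ties in SURE are broken. Theorem 1 still applies to the same model and penalty with, say, $K=\lfloor\sqrt n\rfloor$.

The penalty is Ridge plus a superharmonic perturbation that oscillates on thin annuli. The perturbation cannot lower the trace term of SURE, but it lowers the finite differences taken in the four directions of the score.

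**Fixed $K$.** The condition $K\to\infty$ cannot be dropped. Take $d=1$, the same loss, $Z_n^i\sim N(0,1)$, Ridge with $\Lambda=\{0,\infty\}$, and $K$ dividing $n$. Expanding the squares shows that CV selects $\lambda=0$ when
$$\tilde\theta_n^2>\frac{2K-1}{(K-1)^2}\,\chi^2_{K-1},$$
where the chi-squared variable is independent of $\tilde\theta_n$. SURE selects $\lambda=0$ when $\hat\theta^2>2$. The law of the CV loss does not depend on $n$ and charges $(0,1)$, while the SURE loss never lies in that interval.

**Ties.** The exceptional set in Theorem 2.1 can be nonempty. Let $d=1$ and $\Sigma=1$. Take a bounded, nondecreasing, 1-Lipschitz function $r$ with $r(0)=0$ and $r(\theta)=2/(5-\theta)$ on $[1,3]$. Then $\mathrm{id}-r$ is the proximal map of a finite penalty. With $\Lambda=\{0,1\}$, we get $S(1,\theta)=\frac12r^2+1-r'=1=S(0,\theta)$ throughout $(1,3)$.

## 5 Conclusion

The reduction of CV-tuned ERM to SURE-tuned shrinkage extends to the full paths of the convex penalties in common use, and to any growing number of folds. It does not require the two criteria to be uniformly close.

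The size of the folds matters at the level of arbitrary convex penalties. Large folds have nearly Gaussian scores, and convexity then suffices. Single observations retain the shape of the score distribution, and minimization over an irregular path can exploit that shape. Ties in multi-parameter families and growing dimension are not resolved here.

## A Verifying the regularity conditions

**Smooth convex losses.** Let Assumption 1 hold, and let $l$ be convex in $\beta$. Suppose that, near $\beta=0$, the Hessian $\nabla^2_\beta l(\cdot,z)$ is bounded by $m(z)$ and is $m(z)$-Lipschitz, with $\sup_nE\,m(Z_n^1)^2<\infty$. Suppose also that $H_n=E\nabla_\beta^2l(0,Z_n^1)\to I$.

For large $n$ we have $\mathrm{Lip}_C(\nabla l_n^i)\le m(Z_n^i)/n$. Chebyshev's inequality gives
$$\omega_n(C)\le\|H_n-I\|+O_p(n^{-1/2}).$$
A Taylor expansion about $\theta_0$ gives Assumption 2.3. Thus Assumption 2 holds.

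This covers linear regression with $E\|w\|^4<\infty$, where $w$ is the regressor, and logistic and Poisson regression with bounded regressors. In these models the Hessian does not involve the outcome. If the law of $w$ is fixed, then $H_n=I$ after normalization, and the rate condition holds for every $K\le n$.

**The conditions of AKW.** Their Assumptions 1 and 5.2 give our Assumption 1, and their Lemma 3 is our Assumption 2.3. Their Assumption 5.3 gives the second half of our Assumption 2.2.

For the first half, let $e_n(\theta)=\nabla L_n(\theta)-(\theta-\tilde\theta_n)$. Their Lemma 2 gives $e_n\to_p0$ locally uniformly, and their Assumption 5.3 makes $\nabla e_n$ Lipschitz with an $O_p(1)$ constant. A difference quotient with step $h\le1$ yields $\omega_n(C)\le o_p(1)/h+h\,O_p(1)$, so $\omega_n(C)=o_p(1)$.

Our Assumption 2.1 replaces their strong convexity of $L_n$. It is automatic for convex $l$, and so holds in all their examples.

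## B Proofs: Influence function approximations

### B.1 Proof of Lemma 1

Part 1 is standard. So are the limits $p_\lambda\to p_0$ as $\lambda\downarrow0$ and $p_\lambda\to p_\infty$ as $\lambda\uparrow\infty$ (Bauschke and Combettes, 2017, Chapters 12 and 23).

For part 2, let $0<\lambda<\lambda'<\infty$, $r=\theta-p_\lambda(\theta)$ and $r'=\theta-p_{\lambda'}(\theta)$. Monotonicity of $\partial\pi$ gives $\langle r/\lambda-r'/\lambda',r'-r\rangle\ge0$, that is,
$$\|r'-r\|^2\le(\lambda'/\lambda-1)\langle r,r'-r\rangle.$$
Since $\|r\|\le\|\theta\|$, this proves continuity in $\lambda$. Joint continuity follows from part 1. It also shows that $\langle r,r'-r\rangle\ge0$, which is (3). The endpoint cases follow by taking limits.

For part 3, let $x$ be the proximal point of $y$. The point $(x,\pi(x))$ lies in the relative interior of one of the at most $2^N$ faces of the epigraph. It therefore minimizes $\frac12\|x-y\|^2+t$ over all $(x,t)$ in the affine hull of that face. This hull contains no vertical line, so it is the graph of an affine function, with some slope $s$, over an affine subspace. Hence $x$ is the projection of $y-s$ onto that subspace. ∎

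### B.2 Proof of Lemma 2

Split $X_n^i$ into its centered truncation at level $M$ and a remainder. Since $K|I_k|/n\le2$, the first part contributes to $\xi_k$ a term with fourth moment $O(M^4)$. The second contributes a term whose second moment tends to zero as $M\to\infty$, uniformly in $n$ and $k$. Thus $\|\xi_k\|^2$ is uniformly integrable over $n$ and $k$. This gives the first bound, and also
$$P\big(\max_k\varepsilon\|\xi_k\|>\eta\big)\le\eta^{-2}\max_kE\big[\|\xi_k\|^2\,1\{\|\xi_k\|>\eta/\varepsilon\}\big]\to0.$$

The mean measure $EQ_n$ has mean zero and variance $\operatorname{Var}(X_n^1)$. By uniform integrability, $EQ_n\Rightarrow_2Q$ along a further subsequence. For bounded continuous $h$, independence gives $\operatorname{Var}\int h\,dQ_n\le\|h\|_\infty^2/K\to0$. Using uniform integrability again, $Q_n\Rightarrow_2Q$ in probability.

If $n/K\to\infty$, the Lindeberg theorem gives $Q=N(0,\Sigma)$. Otherwise, pass to a subsequence along which the fold sizes are bounded and $X_n^1$ converges in law. Then $Q$ is a mixture of laws of scaled sums of independent copies of the limit. These operations preserve sphericity. ∎

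### B.3 Proof of Lemma 3

We use the classical device of smoothing with a kernel whose Fourier transform has compact support. Let $\varphi_n$ be the characteristic function of $X_n^1$. By uniform integrability,
$$\varphi_n(t)=1-\tfrac12t^\top\operatorname{Var}(X_n^1)\,t+o(\|t\|^2),$$
uniformly in $n$. Hence there are $a,c>0$ such that $|\varphi_n(t)|\le e^{-c\|t\|^2}$ for $\|t\|\le a$ and large $n$.

Let $U$ be independent of the data, with characteristic function $\psi$ supported in $\mathbb B_a$. A vector of scaled Fejér variables will do. The characteristic function of $\tilde\theta_n-\theta_0+U/\sqrt n$ is $\varphi_n(t/\sqrt n)^n\psi(t/\sqrt n)$. It is bounded by $e^{-c\|t\|^2}$ and converges to $e^{-t^\top\Sigma t/2}$. By Fourier inversion and Scheffé's lemma, $\tilde\theta_n+U/\sqrt n$ converges to $N(\theta_0,\Sigma)$ in total variation.

For each $n$, take a maximal coupling of these two laws. Draw $\hat\theta$ once, and draw the $n$th sample and its copy of $U$ from their conditional law given $\hat\theta$ under that coupling. Then $\tilde\theta_n+U/\sqrt n=\hat\theta$ with probability tending to one. ∎

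### B.4 Proof of Lemma 4

**Step 0 (Preliminary bounds).** Fix $C>\|\theta_0\|$. Write $\omega=\omega_n(C)$, $b_k=\mathrm{Lip}_C(\nabla F_k)$ and $e(\theta)=\nabla L_n(\theta)-(\theta-\tilde\theta_n)$. Since $e(\theta_0)=0$ and $\nabla F_k(\theta_0)=-\varepsilon\xi_k$, we have on $\mathbb B_C$
$$\|e\|\le2C\omega,\qquad\|\nabla F_k+\varepsilon\xi_k\|\le2Cb_k. \tag{4}$$
By Cauchy–Schwarz and Assumption 2.2,
$$\sum_kb_k^2\le\frac{2n}K\sum_i\mathrm{Lip}_C(\nabla l_n^i)^2=O_p(1/K).$$

We work on the event that Assumption 2.1's convexity holds and
$$\|\tilde\theta_n\|\le C/4,\qquad\omega+\max_kb_k\le1/16,\qquad\max_k\varepsilon\|\xi_k\|\le C/8.$$
Its probability is eventually as close to one as desired if $C$ is large. All bounds below are measurable and free of $\lambda$.

**Step 1 (Existence and uniqueness).** Let $G$ be $L_n$ or $L_n^{-k}$. The minimizers of $G+\pi_\lambda$ are the fixed points of $\theta\mapsto p_\lambda(\theta-\nabla G(\theta))$. By (4) and Lemma 1.1, this map is a contraction from $\mathbb B_C$ into $\mathbb B_{C/2}$. The set of minimizers is convex and meets $\mathbb B_C$ in exactly one point, which is interior. It is therefore a single point.

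**Step 2 (Held-out fits).** Write $x=\hat\theta_n^\lambda$, $x_k=\hat\theta_n^{\lambda,-k}$ and $y=y_n^\lambda:=\tilde\theta_n-e(x)$. The claims about $y_n^\lambda-\tilde\theta_n$ follow from (4). The fixed point equations are
$$x=p_\lambda(y),\qquad x_k=p_\lambda(y-\varepsilon\xi_k+\rho_k),$$
where $\rho_k=e(x)-e(x_k)+\nabla F_k(x_k)+\varepsilon\xi_k$. Consequently,
$$\|x_k-x\|\le\varepsilon\|\xi_k\|+\|\rho_k\|,\qquad\|\rho_k\|\le\omega\|x_k-x\|+2Cb_k.$$
Combining these gives $\|x_k-x\|\le2\varepsilon\|\xi_k\|+4Cb_k$. By Lemma 2,
$$\sum_k\|x_k-x\|^2=O_p(1),\qquad\sum_k\|\rho_k\|^2=o_p(1).$$

**Step 3 (The criterion).** By (4), $F_k(x_k)-F_k(x)$ differs from $\varepsilon\langle p_\lambda(y)-p_\lambda(y-\varepsilon\xi_k),\xi_k\rangle$ by at most
$$2Cb_k\|x_k-x\|+\varepsilon\|\xi_k\|\,\|\rho_k\|.$$
By Cauchy–Schwarz, these errors sum to $o_p(1)$. Thus
$$CV_n(\lambda)=L_n(x)+D(\lambda,y,\varepsilon,Q_n)+o_p(1).$$
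Finally, put $c_n=L_n(\theta_0)-\frac12\|\theta_0-\tilde\theta_n\|^2$. Integrating (4) gives $|L_n(x)-c_n-\frac12\|x-\tilde\theta_n\|^2|\le4C^2\omega$. ∎

## C Proofs: Comparison of CV and SURE

We use three elementary facts.

- The integrand of $D$, including the factor $1/\varepsilon$, lies in $[0,\|\xi\|^2]$. Under $Q_n\Rightarrow_2Q$, large values of $\xi$ are therefore uniformly negligible.
- If 1-Lipschitz maps converge locally uniformly, their Jacobians converge weak-$*$ in $L^\infty$.
- If $f$ is Lipschitz and $\nabla f\succeq J$ almost everywhere on an open convex set, then mollification gives, for all $y,y'$ in that set,
$$\langle f(y)-f(y'),y-y'\rangle\ge(y-y')^\top J(y-y'). \tag{5}$$

### C.1 Proof of Lemma 5

Choose $\lambda_j\in\Lambda_0$ with $p_{\lambda_j}\to p_\lambda$ locally uniformly. By definition, for almost every $\theta$,
$$S(\lambda_j,\theta)+\|p_{\lambda_j}(\theta)-p_\lambda(\theta)\|\ge W(\theta,p_\lambda(\theta)).$$
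On bounded sets, the left side converges weak-$*$ to $S(\lambda,\cdot)$. This proves the first claim.

Let $W'$ be built from another countable dense set $\Lambda_0'$. For almost every $\theta$ and all $x$,
$$W'(\theta,x)\ge\inf_{\lambda\in\Lambda_0'}\big[W(\theta,p_\lambda(\theta))+\|p_\lambda(\theta)-x\|\big]\ge W(\theta,x).$$
By symmetry $W'=W$. By (2), $W$ determines $V$ and $T$. ∎

### C.2 Proof of Lemma 6 in cases (b)–(e)

Take $\theta$ at which every $p_\lambda$ with $\lambda\in\Lambda_0$ is differentiable, and which is a Lebesgue point of $W(\cdot,q)$ for every $q\in\mathbb Q^d$. Because $W$ is 1-Lipschitz in its second argument, $\theta$ is then a Lebesgue point of $W(\cdot,x)$ for every $x$.

For $\lambda\in\Lambda_0$, differentiability and $\|y_n-\theta\|=O(\varepsilon_n)$ give
$$p_\lambda(y_n)-p_\lambda(y_n-\varepsilon_n\xi)=\varepsilon_n\nabla p_\lambda(\theta)\xi+o(\varepsilon_n),$$
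uniformly over bounded $\xi$. This proves part 1. In case (d), part 2 follows by considering subsequences on which $\lambda_n$ is constant. We turn to part 2 in the other cases.

**Step 1 (Rescaling).** Pass to a subsequence attaining the lower limit, and put
$$f_n(u)=\frac{p_{\lambda_n}(y_n+\varepsilon_nu)-p_{\lambda_n}(y_n)}{\varepsilon_n}.$$
These maps are 1-Lipschitz and vanish at $0$. Along a further subsequence $f_n\to f$ locally uniformly, and
$$D(\lambda_n,y_n,\varepsilon_n,Q_n)\to D_\infty:=-\int\langle f(-\xi),\xi\rangle\,dQ(\xi).$$

Let $\kappa=W(\theta,x)-\frac12\|\theta-x\|^2$. We must show $D_\infty\ge\kappa$. With $z=y_n+\varepsilon_nu$, Lemma 5 gives, for almost every $u$,
$$\operatorname{tr}(\Sigma\nabla f_n(u))\ge W(z,p_{\lambda_n}(z))-\tfrac12\|z-p_{\lambda_n}(z)\|^2.$$
For $u$ in a bounded set, $p_{\lambda_n}(z)\to x$ uniformly, and $z$ stays in a ball of radius $O(\varepsilon_n)$ about $\theta$. By the Lebesgue point property, the right side converges to $\kappa$ locally in $L^1(du)$. Hence
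$$\operatorname{tr}(\Sigma\nabla f)\ge\kappa\quad\text{almost everywhere.} \tag{6}$$

**Step 2 (Cases (b) and (c)).** If $d=1$, then (5) and (6) give $D_\infty\ge\kappa$ directly. Otherwise $\zeta=\Sigma^{-1/2}\xi$ is spherical, with $E\|\zeta\|^2=d$. Put $G(u)=\Sigma^{1/2}f(\Sigma^{1/2}u)$. Then $\operatorname{div}G\ge\kappa$ almost everywhere, and $D_\infty=E\langle G(\zeta),\zeta\rangle$ by symmetry.

By the divergence theorem, the average of $\langle G(u),u\rangle$ over the sphere of radius $r$ equals $r^2/d$ times the average of $\operatorname{div}G$ over $\mathbb B_r$. Conditioning on $\|\zeta\|$ gives $D_\infty\ge\kappa E\|\zeta\|^2/d=\kappa$.

**Step 3 (Case (e)).** It suffices to find $J$ such that $\nabla f\succeq J$ almost everywhere, with equality on a nonempty open set. Then (5) gives $D_\infty\ge\operatorname{tr}(\Sigma J)$, and (6) gives $\operatorname{tr}(\Sigma J)\ge\kappa$.

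Let $A_n=(I+\alpha_{\lambda_n}\Gamma)^{-1/2}$. A change of variables gives $p_{\lambda_n}(y)=A_nq_n(A_ny)$, where $q_n$ is the proximal map of the $N$-polyhedral penalty $\phi_{\lambda_n}\circ A_n$. Thus $f_n(u)=A_nh_n(A_nu)$, where
$$h_n(u)=\frac{q_n(A_ny_n+\varepsilon_nu)-q_n(A_ny_n)}{\varepsilon_n}.$$
Along a subsequence, $h_n\to h$ locally uniformly and $A_n\to A$, with $A$ either zero or invertible. If $A=0$, then $f=0$ and $J=0$ works. Suppose $A$ is invertible, and put $g=\mathrm{id}-h$.

By Lemma 1.3, $\mathrm{id}-h_n$ agrees at each point with one of at most $2^N$ maps $u\mapsto\Pi_{n,j}u+b_{n,j}$, where $\Pi_{n,j}$ is an orthogonal projection. Pass to a subsequence on which each $\Pi_{n,j}$ converges and each $b_{n,j}$ either converges or tends to infinity. Since $\|u-h_n(u)\|\le\|u\|$, maps of the latter kind are eventually unused at any fixed $u$. Therefore finitely many closed sets
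$$E_j=\{u:g(u)=\Pi_ju+b_j\}$$
cover $\mathbb R^d$. Those with nonempty interior still cover it, because their union is closed and dense. We keep only those.

The map $g$ is continuous and monotone, hence maximal monotone. The closure of its range is therefore convex (Rockafellar and Wets, 1998, Theorem 12.41). This convex set is covered by the finitely many affine subspaces $b_j+\operatorname{range}\Pi_j$, so it lies in one of them, say the first.

Almost everywhere, $\nabla g$ is symmetric, satisfies $0\preceq\nabla g\preceq I$, and has range inside that of $\Pi_1$. Hence $\nabla g\preceq\Pi_1$, with equality on the interior of $E_1$. The matrix $J=A(I-\Pi_1)A$ has the required property. ∎

### C.3 Proof of Lemma 6 in case (a)

We use the following properties of definable objects (van den Dries, 1998, Chapters 3, 4 and 7). A bounded function of one variable has one-sided limits. A function is $C^1$ on each cell of a finite $C^1$ cell decomposition, and hence near almost every point. The boundary of a set has measure zero.

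**Step 1 (Decomposition).** Identify $[0,\infty]$ with $[0,1]$ through $s=\lambda/(1+\lambda)$. The map $(y,s)\mapsto p_s(y)$ is continuous. It is definable, since its graph is described by a first-order formula in $\pi$.

By cell decomposition, finitely many open cells cover $\mathbb R^d$ up to a null set. Over each there are definable $C^1$ functions $0=a_0<a_1<\dots<a_m=1$ such that $p$ is jointly $C^1$ on every band $a_j(y)<s<a_{j+1}(y)$. On the bands, the Jacobian $\nabla p_s(y)$ is bounded and definable. So the limits
$$J_j^\pm(y)=\lim_{t\downarrow0}\nabla p_s(y)\big|_{s=a_j(y)\pm t}$$
exist and are definable. For $j=0$ and $j=m$ there is only one side.

For each positive integer $r$, let $\tau_{j,r}^\pm(y)$ be the largest $\tau$, not exceeding the width of the band, such that the Jacobian above is within $1/r$ of $J_j^\pm(y)$ for all $0<t<\tau$. This function is positive and definable. At almost every $\theta$, the countably many functions $J_j^\pm$ and $\tau_{j,r}^\pm$ are all continuous. At such $\theta$,
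$$\nabla p_s(y)\to J_j^\pm(\theta)\quad\text{as }(y,s)\to(\theta,a_j(\theta))\text{ within the corresponding band.} \tag{7}$$

Let $E$ be the set of points of $\overline{\Lambda_0}$ that are not limits of $\Lambda_0$ from both sides. Each is an endpoint of a component of $\mathbb R\setminus\overline{\Lambda_0}$, so $E$ is countable. We discard three more null sets of $\theta$:

- points near which some $p_\lambda$ with $\lambda\in\Lambda_0$ fails to be $C^1$;
- the boundaries of the sets $\{\nabla a_j=0\}$;
- points with $\nabla a_j(\theta)\ne0$ and $a_j(\theta)\in E$ for some $j$.

The last set lies in countably many $C^1$ hypersurfaces. Discarding the first set already proves part 1 of the lemma.

**Step 2 (A least Jacobian).** Fix a remaining $\theta$ and any $\bar s\in\overline\Lambda=\overline{\Lambda_0}$. We claim that some matrix $J$ has both of the following properties.

- (i) For each $\eta>0$ there is a ball about $\theta$ on which $\nabla p_s\succeq J-\eta I$ almost everywhere, for every $s$ near $\bar s$.
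- (ii) There are $s_i\in\Lambda_0$ with $s_i\to\bar s$ and $\nabla p_{s_i}(\theta)\to J$.

If $(\theta,\bar s)$ lies inside a band, take $J=\nabla p_{\bar s}(\theta)$. Otherwise $\bar s=a_j(\theta)$ for some $j$. Write $J^\pm=J_j^\pm(\theta)$. There are two possibilities.

*The function $a_j$ is constant near $\theta$.* By (7), for $s$ close to $\bar s$ on the corresponding side, $y\mapsto p_s(y)-J^\pm y$ is $\eta$-Lipschitz on a fixed small ball about $\theta$. By continuity in $s$, this also holds at $s=\bar s$. Hence $\nabla p_{\bar s}(\theta)$ exists and equals each of the $J^\pm$ that is defined. This common value satisfies (i) and (ii).

*The gradient $\nu=\nabla a_j(\theta)$ is nonzero.* Then $0<j<m$. By (7), the directional derivative of $p_{\bar s}$ at $\theta$ is $J^+u$ if $\langle\nu,u\rangle<0$, and $J^-u'$ if $\langle\nu,u'\rangle>0$. The Lipschitz property gives $\|J^+u-J^-u'\|\le\|u-u'\|$. Letting $u$ and $u'$ approach a common point of $\nu^\perp$ shows that $J^+-J^-$ vanishes on $\nu^\perp$.

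Being symmetric, $J^+-J^-$ is a multiple of $\nu\nu^\top$. The two matrices are therefore ordered, and we take $J$ to be the smaller. Near $\theta$ each level set of $a_j$ is null, so (7) gives (i). Since $\bar s\notin E$, the set $\Lambda_0$ approaches $\bar s$ from the required side, which gives (ii).

**Step 3 (The lower bound).** Pass to a subsequence attaining the lower limit in part 2, along which the tuning parameters converge to some $\bar s$. Then $x=p_{\bar s}(\theta)$. By (i) and (5), the integrand of $D$ is eventually at least $\xi^\top(J-\eta I)\xi$ on any bounded set of $\xi$. Hence $\liminf D\ge\operatorname{tr}(\Sigma J)$. By (ii),
$$\tfrac12\|\theta-x\|^2+\operatorname{tr}(\Sigma J)=\lim_i\big[S(s_i,\theta)+\|p_{s_i}(\theta)-x\|\big]\ge W(\theta,x).\qquad∎$$

## D Characterizing the minimizers of SURE

We prove Theorem 2. Write $S_\sigma$ and $T_\sigma$ for the objects built from $\sigma^2\Sigma$.

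**Part 1.** For $c>0$, put
$$v(c,\theta)=\inf_{\lambda\in\Lambda_0}\Big[\tfrac c2\|\theta-p_\lambda(\theta)\|^2+\operatorname{tr}(\Sigma\nabla p_\lambda(\theta))\Big].$$
This function is concave in $c$, with Lipschitz constant at most $\frac12\|\theta\|^2$. At $c=\sigma^{-2}$, its minimizing sequences are those of $S_\sigma$. For $x\in T_\sigma(\theta)$, evaluating along such a sequence gives, for all $c'>0$,
$$v(c',\theta)\le v(c,\theta)+\tfrac12(c'-c)\|\theta-x\|^2.$$

Suppose $v(\cdot,\theta)$ is differentiable at $c$. Then all points of $T_\sigma(\theta)$ are at the same distance from $\theta$. Each equals $p_\lambda(\theta)$ for some $\lambda\in[0,\infty]$, by continuity and compactness. By (3), they coincide.

Now let $\bar v(c)=E\,v(c,G)$ with $G\sim N(0,I)$. This finite concave function is differentiable outside a countable set. By dominated convergence, its one-sided derivatives are the expectations of those of $v(\cdot,G)$. The left derivative of $v(\cdot,\theta)$ is always at least the right derivative. Wherever $\bar v$ is differentiable, the two must therefore agree for almost every $\theta$.

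**Part 2.** Let $\pi$ have degree $q$, and take $\Lambda_0$ to be the positive rationals. For $c>0$, a change of variables gives $p_\lambda(c\theta)=c\,p_{\lambda c^{q-2}}(\theta)$. Hence
$$S_{c\sigma}(\lambda,c\theta)=c^2S_\sigma(\lambda c^{q-2},\theta).$$
The set $c^{q-2}\Lambda_0$ is also dense, so Lemma 5 gives $T_{c\sigma}(c\theta)=c\,T_\sigma(\theta)$ almost everywhere. The exceptional set of $\sigma$ is thus invariant under all dilations. Being countable, it is empty.

**Part 3.** By Lemma 1.3, near almost every $\theta$ each residual has the form $\theta-p_\lambda(\theta)=\Pi\theta+b$, with $(\Pi,b)$ from a finite list. There
$$S(\lambda,\theta)=\tfrac12\|\Pi\theta+b\|^2+\operatorname{tr}(\Sigma(I-\Pi)).$$
Two such polynomials with different $\Pi$ have different Hessians, so they agree only on a null set. Almost everywhere, tied minimizers thus have the same $\Pi$, the same trace term, and hence the same residual norm. By (3), they give the same fit. ∎

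## E Convergence of risk

**Proof of Theorem 1.** Use the coupling of Lemma 3. By Lemma 4, there are variables $\zeta_n=o_p(1)$ that bound both $\|\tilde\theta_n-\hat\theta\|$ and $\sup_\lambda\|y_n^\lambda-\hat\theta\|$. In cases (b)–(e) we may take $\zeta_n=O_p(\varepsilon)$, because $n^{-1/2}\le\varepsilon$.

Suppose that, for some $\eta>0$, $P(\operatorname{dist}(\hat\theta_n^*,T(\hat\theta))>\eta)\ge2\eta$ along a subsequence. In cases (b)–(e), choose $M$ with $P(\zeta_n>M\varepsilon)\le\eta$ for large $n$. In case (a), put $M=\infty$.

Pass to a further subsequence along which the following hold almost surely:

- $Q_n\Rightarrow_2Q$;
- the minimizers in Lemma 4 eventually exist and are unique;
- $\zeta_n$, the remainder in Lemma 4 and the tolerance in Definition 3 tend to zero.

The events
$$\{\operatorname{dist}(\hat\theta_n^*,T(\hat\theta))>\eta,\ \zeta_n\le M\varepsilon\}$$
have probability at least $\eta$. So infinitely many of them occur with probability at least $\eta$. Fix an outcome for which this happens, the almost sure statements hold, and $\theta=\hat\theta$ avoids the null set of Lemma 6.

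Restrict to the indices at which the events occur, and then to a subsequence with $p_{\lambda_n^*}(\theta)\to x$. Then $\hat\theta_n^*\to x$, so $\operatorname{dist}(x,T(\theta))\ge\eta$. On the other hand, Lemmas 4 and 6 give, for each $\lambda\in\Lambda_0$,
$$W(\theta,x)\le\liminf_n\,[CV_n(\lambda_n^*)-c_n]\le\lim_n\,[CV_n(\lambda)-c_n]=S(\lambda,\theta).$$
Hence $W(\theta,x)\le V(\theta)$, and $x\in T(\theta)$ by (2). This is a contradiction.

Without ties, we obtain $\hat\theta_n^*\to_p\hat\theta^*$. Assumption 2.3 then gives convergence of the loss. ∎

Corollary 1 follows from Theorem 1, Theorem 2.2 and bounded convergence.

## F Proof of Theorem 3

Identify $\mathbb R^2$ with $\mathbb C$. Constants written $C$, or implicit in $O(\cdot)$, do not depend on the parameters $\delta$, $m_0$ and $m$ introduced below.

**Step 1 (The penalty).** Take a smooth $\chi$ equal to $1$ on $[-3,3]$ and to $0$ outside $[-4,4]$. Take a smooth $\psi\ge0$ equal to $1$ for $3\le|a|\le4$ and to $0$ unless $2<|a|<5$. Put $a_j=20+10j$ for $j=1,\dots,4$. Let $\Psi$ vanish for $a\le25$ and satisfy $\Psi''(a)=\sum_j\psi(a-a_j)$. Define
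$$w(a,b)=\sum_{j=1}^4\chi(a-a_j)\operatorname{Re}\big(i^je^{a-a_j+ib}\big)-M\Psi(a).$$

The Laplacian of the $j$th summand is bounded and vanishes unless $3\le|a-a_j|\le4$. We can therefore fix $M$ so that $\Delta w\le0$. The function $w$ is zero for $a\le25$, is an affine function of $a$ for $a\ge65$, and has bounded first and second derivatives.

For a positive integer $m$, put $v_m(z)=m^{-2}w(m\log|z|,m\arg z)$, with $v_m(0)=0$. This function is smooth and vanishes on the unit disc. It is superharmonic by conformal invariance, and
$$\|\nabla v_m\|\le C/m,\qquad\|\nabla^2v_m(z)\|\le C\cdot1\{25\le m\log|z|\le65\}+C/m. \tag{8}$$

Let $m_0$ be a large integer, $\mathcal M=\{m_0,4m_0,16m_0,\dots\}$ and $v=\sum_{m\in\mathcal M}v_m$. The annuli in (8) are disjoint for $m\in\mathcal M$. Hence $\nabla v$ is $C$-Lipschitz and $\|\nabla v\|\le C/m_0$. Off the unit circle, $v$ is $C^2$ with $\Delta v\le0$. For small $\delta>0$,
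$$\pi(z)=\tfrac12|z|^2+\delta v(z)$$
is a strongly convex penalty with Lipschitz gradient.

Let $\mathcal A=\{z\ne0:|\log|z||\le100/m_0\}$ and $\mathcal I=\{\frac12|z|^2:z\in\mathcal A\}$.

**Step 2 (Comparison with Ridge).** Put $t=1/(1+\lambda)$. The fit $x=p_\lambda(y)$ solves
$$x=ty-(1-t)\delta\nabla v(x). \tag{9}$$
In particular $|x-ty|\le C/m_0$. For each $\lambda$, almost every $y$ has $|x|\ne1$, since $p_\lambda$ is bi-Lipschitz or zero. Whenever $|x|\ne1$,
$$\nabla p_\lambda(y)=t\big(I+(1-t)\delta\nabla^2v(x)\big)^{-1}.$$
The matrix being inverted is positive definite with trace at most $2$. Its inverse has trace at least $2$, so $\operatorname{tr}\nabla p_\lambda(y)\ge2t$. If $x\notin\mathcal A$, then (8) also gives
$$\nabla p_\lambda=tI+O(1/m_0)\quad\text{within distance }1/m_0\text{ of }y. \tag{10}$$

With $R=|y|$, the Ridge criterion is $S_0(t)=\frac12(1-t)^2R^2+2t$. Let $s_0$ be its minimum over $[0,1]$, and put $r(R)=\max\{R-2/R,0\}$. Completing the square gives
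$$S_0(t)-s_0\ge\tfrac12\big(tR-r(R)\big)^2,\quad\text{with equality if }R\ge\sqrt2. \tag{11}$$

**Step 3 (SURE rarely selects $\mathcal A$).** Restrict to $R\le R_1$, and let the constants of this step depend on $R_1$. For almost every $y$ and all $\lambda\in\Lambda_0$, Step 2 gives $S(\lambda,y)\ge S_0(t)-C/m_0$. If the fit is outside $\mathcal A$, it also gives $S(\lambda,y)\le S_0(t)+C/m_0$.

The values of $t$ whose fit lies in $\mathcal A$ satisfy $|tR-1|\le C/m_0$. They therefore lie in an interval of length $O(1/m_0)$, and so $V(y)\le s_0+C/m_0$. By (11), every $x\in T(y)$ satisfies $\big||x|-r(R)\big|\le Cm_0^{-1/2}$.

The variable $r(|\hat\theta|)$ has no atom at $1$, and $R_1$ is arbitrary. Therefore
$$P\big(T(\hat\theta)\cap\mathcal A\ne\emptyset\big)\to0\quad\text{as }m_0\to\infty. \tag{12}$$

**Step 4 (Finite differences inside $\mathcal A$).** Take $n=m^2$ with $m\in\mathcal M$ large, so that $\varepsilon=1/m$. The loss is quadratic, so $y_n^\lambda=\tilde\theta_n=:y$ for all $\lambda$. Let $Q$ be the uniform law on $\{\pm1\pm i\}$, and write $D(\lambda)=D(\lambda,y,1/m,Q)$. Since $Q_n\to Q$ on four points, Lemma 4 gives, uniformly in $\lambda$,
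$$CV_n(\lambda)-c_n=\mathcal C(\lambda)+o_p(1),\qquad\mathcal C(\lambda):=\tfrac12|y-p_\lambda(y)|^2+D(\lambda).$$

Subtracting (9) at $y$ and at $y-\xi/m$ shows that $p_\lambda(y-\xi/m)=x-t\xi/m+O(\delta/m)$. Substituting this back into the same difference, and using $E_Q\xi=0$, gives
$$D(\lambda)=2t+(1-t)\,\delta\,m\,E_Q\langle\nabla v(x-t\xi/m),\xi\rangle+O(\delta^2). \tag{13}$$

Suppose $3/2\le R\le5/2$, and put $u=y/R$. The path of fits runs continuously from $y$ to $0$. For each $j$, it therefore contains a point $x_j=p_{\lambda_j}(y)$ with $m\log|x_j|=a_j$.

On the disc of radius $\sqrt2/m$ about $x_j$, the terms $v_{m'}$ with $m'<m$ vanish, and the disc misses the annuli of those with $m'>m$. Also, $\Psi$ is affine on $[a_j-2,a_j+2]$. On this disc, therefore, $\|\nabla v\|=O(1/m)$ and
$$v(z)=m^{-2}\operatorname{Re}\big(i^je^{-a_j}z^m\big)+\text{a function with Hessian }O(1/m).$$
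By (9), $x_j=t_jy+O(\delta/m)$. It follows that
$$t_j=1/R+O(1/m),\qquad x_j=u+O(1/m),\qquad e^{-a_j}x_j^m=u^m+O(\delta).$$

For holomorphic $\Phi$ we have $\langle\nabla\operatorname{Re}\Phi,\xi\rangle=\operatorname{Re}(\Phi'\xi)$. Hence
$$
\begin{aligned}
m\,E_Q\langle\nabla v(x_j-t_j\xi/m),\xi\rangle
&=\operatorname{Re}\Big(i^je^{-a_j}x_j^m\,E_Q\Big[\frac\xi{x_j}\Big(1-\frac{t_j\xi}{mx_j}\Big)^{m-1}\Big]\Big)+O(1/m)\\
&=\operatorname{Re}(i^ju^mH)+O(\delta)+O(1/m),
\end{aligned}
$$
where $H=E_Q[(\xi/u)e^{-\xi/(Ru)}]$.

We have $E_Q\xi^{4k}=(-4)^k$, and all other powers of $\xi$ have mean zero. Expanding the exponential gives
$$|H|\ge R^{-3}\Big(\frac23-\sum_{k\ge2}\frac{4^k}{(4k-1)!}\Big)\ge\frac1{2R^3}\ge\frac1{32}.$$
For one of the four values of $j$, $\operatorname{Re}(i^ju^mH)\le-|H|/\sqrt2$. Also $1-1/R\ge1/3$. By (13), we can fix $\delta$ small enough that, for this $j$,
$$D(\lambda_j)\le2t_j-\delta/200+O(1/m). \tag{14}$$

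**Step 5 (Conclusion).** Since $r(2)=1$, we can fix $\gamma\in(0,1/2]$ such that $\frac12(1-r(R))^2\le\delta/400$ whenever $|R-2|\le\gamma$. For such $R$, (11) and (14) give
$$\inf_\lambda\mathcal C(\lambda)\le s_0-\delta/400+O(1/m).$$
By (10), for large $m$, every $\lambda$ whose fit is outside $\mathcal A$ has $\mathcal C(\lambda)\ge s_0-C/m_0$.

Let $q=P(\,||\hat\theta|-2|\le\gamma)>0$. Neither $\delta$ nor $q$ depends on $m_0$. Choose $m_0$ so that $C/m_0<\delta/800$ and the probability in (12) is less than $q$.

On the event $||\tilde\theta_n|-2|\le\gamma$, the CV fit then lies in $\mathcal A$, except with probability tending to zero. By the central limit theorem, along $n=m^2$ with $m\in\mathcal M$,
$$\liminf P(\hat\theta_n^*\in\mathcal A)\ge q>P\big(T(\hat\theta)\cap\mathcal A\ne\emptyset\big).$$
Since $x\in\mathcal A$ exactly when $\frac12|x|^2\in\mathcal I$, the theorem follows. ∎
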